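# Optimally Adaptive Lipschitz Integration by Counting Dyadic Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples are needed to integrate a Lipschitz function on an interval to within $\epsilon$. Let ROPT be the cost of the best randomized algorithm for the given instance. Baran, Demaine, and Katz showed that greedy bisection followed by Monte Carlo sampling takes $O(\mathrm{ROPT}^{4/3}+\mathrm{ROPT}\cdot\log(1/\epsilon))$ samples, and that this bound is optimal. We give short, self-contained proofs of both statements. The upper bound, for the same algorithm, comes from a single count of dyadic intervals, which amounts to summing two geometric series. The same tools also give the optimal deterministic bounds.

## 1 Introduction

A function $f$ with a known Lipschitz constant can be evaluated at points of our choice, and we want its integral over an interval to within $\epsilon$. In the worst case this takes $\Theta(\epsilon^{-1})$ samples deterministically and $\Theta(\epsilon^{-2/3})$ samples with randomization [1]. Many functions are much easier than the worst case.

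**The Adaptive Framework.** Following Baran, Demaine, and Katz [2], we compare an algorithm on each instance with the best competitor for that instance. The competitor must still be correct on all instances.

**Definition 1** *An algorithm is* correct *if, on every instance, its error is at most $\epsilon$ with probability at least $2/3$. Its* cost *on an instance is its expected number of samples. $\mathrm{ROPT}(f,\epsilon)$ is the infimum of the cost on $(f,\epsilon)$ over correct randomized algorithms. $\mathrm{DOPT}(f,\epsilon)$ is the minimum over correct deterministic algorithms.*

**Related Work.** The main result of [2] is that the algorithm LIPSCHITZ-MC-INTEGRATE takes $O(\mathrm{ROPT}^{4/3}+\mathrm{ROPT}\cdot\log(1/\epsilon))$ samples, with a matching lower bound. The proof there, the only one we know of, divides the execution into two phases. The first is analyzed by classifying samples as splits, squeezes, and fizzles. The second rests on [2, Proposition 9], which maintains auxiliary weights on the intervals, keeps them within a factor of four of one another, and bounds them by induction over a forest.

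Repeated bisection is older in approximation theory. Birman and Solomyak [3, Theorem 2.1] analyzed it when the local error is a power of the length times a superadditive function. Our count inside a single block (Section 3) is a form of their estimate, and counting one dyadic level at a time is a standard device in that field (see the surveys [4, 5]). For monotone functions, Novak [7] combined greedy bisection with random sampling to obtain the worst-case rate $\epsilon^{-2/3}$. Gaillard, Gerchinovitz, and de Montbrun [6] showed that, for monotone functions, greedy bisection is within a factor $O(\log^2(1/\epsilon))$ of the deterministic optimum on each instance.

**Our Results.** We reprove the upper bound [2, Theorem 3] for the unchanged algorithm, with no phases, sample types, weights, or induction. The idea is to look only at the last bisection. If it is the $N$th, and the interval it halves has area looseness $\tau$, then $N$ dyadic intervals have area looseness at least $\tau$, and the stopping rule forces $\tau>\epsilon/\sqrt{3N}$. Counting all such dyadic intervals gives

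$$N=O\big(\mathrm{ROPT}\cdot\log(1/\epsilon)+\mathrm{ROPT}\cdot N^{1/4}\big),$$

and solving for $N$ gives the theorem.

Section 6 proves the matching lower bound [2, Theorem 4] and corrects its stated parameter range. Section 7, on which nothing else depends, recovers the deterministic bounds [2, Theorems 1 and 2].

The algorithms, Propositions 1 and 3, Lemma 1, and the partition into blocks come from [2], and we include their short proofs. Our hard instances and the test in Lemma 3 are simplified versions of constructions in [2]. The random-sign argument goes back to Bakhvalov [1].

## 2 Problem Basics

After rescaling, the domain is $[0,1]$ and "Lipschitz" means Lipschitz with constant 1.

Problem LIPSCHITZ-INTEGRATION:

| | |
|---|---|
| **Given:** | $\epsilon>0$ and sampling access to a Lipschitz function $f\colon[0,1]\to\mathbb R$ |
| **Compute:** | a number within $\epsilon$ of $\int_0^1 f$ |

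A Riemann sum with $\lceil1/\epsilon\rceil$ equal cells always solves the problem; we call it the *trivial algorithm*. We write $\lg x=\max\{1,\log_2x\}$, so that $\lg(xy)\le\lg x+\lg y$.

**Definition 2** *For $I=[a,b]$, let $|I|=b-a$ and $\Delta(I)=f(b)-f(a)$. The* looseness *and* area looseness *of $I$ are*

$$L(I)=|I|-|\Delta(I)|,\qquad AL(I)=\tfrac12\big(|I|-\Delta(I)\big)\big(|I|+\Delta(I)\big).$$

**Proposition 1**

*(1) $AL(I)\le|I|^2/2$ and $AL(I)\le|I|\,L(I)\le2AL(I)$.*

*(2) If $I\subseteq J$, then $AL(I)\le AL(J)$.*

*(3) If $I_1,\dots,I_r\subseteq J$ have disjoint interiors, then $\sum_iL(I_i)\le L(J)$.*

*(4) There are Lipschitz functions $f^+,f^-$ that agree with $f$ outside the interior of $I$ and whose integrals differ by $AL(I)$.*

**Proof:** (1) We have $2AL(I)=|I|^2-\Delta(I)^2=L(I)(|I|+|\Delta(I)|)$ and $|\Delta(I)|\le|I|$.

(2) Both factors $|I|\pm\Delta(I)$ are nonnegative and additive over adjacent intervals.

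(3) If the $I_i$ partition $J$, this is the triangle inequality for $\Delta$. Since $L\ge0$, terms may be dropped.

(4) On $I=[a,b]$, put $f^+(x)=\min\{f(a)+x-a,\,f(b)+b-x\}$ and $f^-(x)=\max\{f(a)-x+a,\,f(b)-b+x\}$. The two graphs enclose a rectangle with sides $(|I|\pm\Delta(I))/\sqrt2$. □

## 3 Heavy Intervals

A *dyadic* interval is a subinterval of $[0,1]$ of the form $[i2^{-j},(i+1)2^{-j}]$ with integers $i,j\ge0$. Given $\tau>0$, call it *heavy* if its area looseness is at least $\tau$. The following count makes no reference to an algorithm.

**Proposition 2** *Suppose $[0,1]$ is partitioned into at most $n$ intervals, called* blocks, *whose total area looseness is at most $S$, where $S>0$. Then the number of heavy intervals is at most*

$$n\lg(1/\tau)+6\sqrt{nS/\tau}.$$

**Proof:** A heavy interval that lies in no block has a boundary between blocks in its interior, so there are fewer than $n$ of these of each length. Heavy intervals have length at least $\sqrt{2\tau}$ by Proposition 1 (1), which leaves at most $\lg(1/\tau)$ possible lengths. This gives the first term.

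Now let $c_h$ be the number of heavy intervals of length $h$ inside a block $B$. They have disjoint interiors, and each has looseness at least $\tau/h$ by Proposition 1 (1). Adding up their lengths, and then their loosenesses using Proposition 1 (3), gives

$$c_h\le\frac{|B|}{h}\qquad\text{and}\qquad c_h\le\frac{h\,L(B)}{\tau}.$$

Let $s=\sqrt{S/(n\tau)}$. Use the first bound for $h\ge|B|/s$ and the second for $h<|B|/s$. As $h$ runs over powers of two, both sums are geometric, so

$$\sum_hc_h\le2s+\frac{2|B|\,L(B)}{s\tau}\le2s+\frac{4AL(B)}{s\tau}.$$

The total over all blocks is at most $2ns+4S/(s\tau)=6\sqrt{nS/\tau}$. □

## 4 Algorithm LIPSCHITZ-MC-INTEGRATE

Here is the algorithm of [2]. Ties may be broken arbitrarily.

**Algorithm** LIPSCHITZ-MC-INTEGRATE:

1. Evaluate $f$ at 0 and 1, and start with the partition $\mathcal I=\{[0,1]\}$.
2. While $\sum_{I\in\mathcal I}AL(I)^2>\epsilon^2/3$, take $I\in\mathcal I$ of largest area looseness, evaluate $f$ at its midpoint, and replace $I$ by its two halves.
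3. For each $I\in\mathcal I$, independently draw $X_I$ uniformly from $I$. Let $m_I$ be the midpoint of $I$, and let $\sigma_I=1$ if $\Delta(I)\ge0$ and $\sigma_I=-1$ otherwise. Output the sum of the numbers
$$Y_I=|I|\,\big(f(X_I)-\sigma_I(X_I-m_I)\big).$$

**Proposition 3** *The output is within $\epsilon$ of $\int_0^1f$ with probability at least $2/3$.*

**Proof:** We have $E[Y_I]=\int_If$. The function $f(x)-\sigma_Ix$ is monotone and changes by $L(I)$ across $I$. So $Y_I$ stays in a range of length $|I|\,L(I)\le2AL(I)$, and its variance is at most $AL(I)^2$. The output therefore has variance at most $\epsilon^2/3$, and Chebyshev's inequality applies. □

## 5 Performance Analysis

**Theorem 1** *Every run of* LIPSCHITZ-MC-INTEGRATE *on $(f,\epsilon)$ takes $O(R^{4/3}+R\lg(1/\epsilon))$ samples, where $R=\mathrm{ROPT}(f,\epsilon)$.*

We need one lemma about the competitor.

**Lemma 1** *If $AL(I)>2\epsilon$, then a correct algorithm run on $f$ samples in the interior of $I$ with probability at least $1/3$. Moreover, $\mathrm{ROPT}\ge1/3$ on every instance.*

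**Proof:** Run the algorithm on $f$, $f^+$, and $f^-$ with the same random bits. With probability at least $1/3$, the runs on $f^+$ and $f^-$ both succeed, and then their outputs differ. This requires the run on $f$ to sample in the interior of $I$, since otherwise all three runs coincide. Comparing $f$ with $f+3\epsilon$ in the same way shows that some sample is taken with probability at least $1/3$. □

**Proof of Theorem 1:** Working from left to right, cut off blocks of area looseness exactly $3\epsilon$, which is possible by continuity, until the remaining block has area looseness at most $3\epsilon$. By Lemma 1, each block cut off contributes at least $1/3$ to the cost of every correct algorithm. So there are $n\le3R+1\le6R$ blocks, with total area looseness at most $S=3\epsilon n$.

Suppose the algorithm makes an $N$th bisection, and let $\tau$ be the area looseness of the interval it halves. At that moment $\mathcal I$ has $N$ members, each of area looseness at most $\tau$, and the loop has not stopped. Hence

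$$N\tau^2>\epsilon^2/3,\qquad\text{that is,}\qquad1/\tau<\sqrt{3N}/\epsilon.$$

By Proposition 1 (2), the largest area looseness in $\mathcal I$ never increases. The $N$ distinct dyadic intervals halved so far are therefore all heavy, and Proposition 2 gives

$$N\le n\lg(1/\epsilon)+n\lg\sqrt{3N}+6\sqrt3\,n(3N)^{1/4}\le n\lg(1/\epsilon)+17nN^{1/4}.$$

The last step uses $\lg(y^2)\le2y$ for $y=(3N)^{1/4}\ge1$. One of the two terms on the right is at least $N/2$, so

$$N\le\max\big\{2n\lg(1/\epsilon),\ (34n)^{4/3}\big\}.$$

Thus the loop ends. A run with $N$ bisections takes $2N+3$ samples, and $1\le n\le6R$. □

## 6 Randomized Lower Bounds

We use one family of instances for each term of Theorem 1.

For positive integers $k$ and $M$, divide $[0,1]$ into $k$ groups of $M$ consecutive cells of width $h=1/(kM)$. Choose one cell in each group, its *tooth*. Let $f(0)=0$, and give $f$ slope $-1$ on the right half of each tooth and slope $1$ elsewhere. Call this family $\mathcal F_{k,M}$. Each tooth has area looseness $h^2/2$.

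Every $f\in\mathcal F_{k,M}$ has $\mathrm{ROPT}\le\mathrm{DOPT}\le2k+2$. Indeed, a Lipschitz function that agrees with $f$ at 0, at 1, and wherever the slope changes must equal $f$. A competitor can check these points and run the trivial algorithm if any check fails.

The next lemma is the usual information bound for searching, applied to all groups at once.

**Lemma 2** *Run any algorithm on a uniformly random member of $\mathcal F_{k,M}$. Let $T$ be the number of samples and $F$ the number of teeth whose interior is sampled. Then $E[T]\ge E[F]\log_3M$.*

**Proof:** Assume $E[T]<\infty$. Answer a sample at $x$ by saying whether the tooth of the group is to the left of, equal to, or to the right of the cell containing $x$ (the left cell, if there are two). This answer determines $f(x)$, because every tooth to the left of that cell lowers $f(x)$ by exactly $h$.

With its random bits fixed, the algorithm is now a ternary decision tree. A leaf $\lambda$ has depth $T_\lambda$ and fixes the positions of at least $F_\lambda$ teeth, so it is reached with probability at most $M^{-F_\lambda}$. Hence

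$$E\big[M^F3^{-T}\big]\le\sum_\lambda3^{-T_\lambda}\le1.$$

The last step is Kraft's inequality: a uniformly random descent reaches at most one leaf. Averaging over the random bits and applying Jensen's inequality gives $E[F\log_3M-T]\le0$. □

For the second family, the competitor tests at random whether its input is $f$.

**Lemma 3** *If $0<\ell\le1$ and $f$ has slope 1 on $[\ell,1]$, then $\mathrm{ROPT}(f,\epsilon)\le3+\lceil2\ell/\sqrt\epsilon\,\rceil$.*

**Proof:** On input $g$, sample at $0$, $\ell$, $1$, and at $r=\lceil2\ell/\sqrt\epsilon\,\rceil$ independent uniform points of $[0,\ell]$. If all values agree with $f$, output $\int_0^1f$. Otherwise run the trivial algorithm.

An error is possible only if $g=f$ at $0,\ell,1$ and $|\int_0^1(g-f)|>\epsilon$. In that case $g=f$ on $[\ell,1]$. Let $\mu$ be the measure of the set $\{g\ne f\}\subseteq(0,\ell)$. Every point is within $\mu/2$ of a zero of $g-f$, which has Lipschitz constant 2, so $|g-f|\le\mu$. Therefore $\epsilon<\mu^2$, and the random points all miss the set with probability $(1-\mu/\ell)^r\le e^{-2}<1/3$. □

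**Lemma 4** *For each integer $1\le k\le\epsilon^{-1/2}$, there is a family of instances with $\mathrm{ROPT}\le2k+3$ such that every correct algorithm has cost $\Omega(k^{4/3})$ on some member.*

**Proof:** Let $m=\lfloor k^{4/3}/16\rfloor$. If $m<50$, then $k$ is bounded, and $f(x)=x$ suffices by Lemma 1. Otherwise let $\ell=k\sqrt\epsilon$ and divide $[0,\ell]$ into $m$ equal cells. On each cell, let $f$ be plus or minus the distance to the nearer endpoint, with independent uniform signs. On $[\ell,1]$, let $f(x)=x-\ell$. Lemma 3 gives $\mathrm{ROPT}\le2k+3$. Each cell contributes $\pm a$ to the integral, where $a=k^2\epsilon/(4m^2)$.

Reveal the sign of a cell whenever it is sampled. Condition on the random bits and the revealed signs of a run with $T\le m/2$ samples. The output is then fixed, while $q\ge m/2$ signs remain independent and uniform. The possible values of the integral are spaced $2a$ apart, so at most $1+\epsilon/a$ of them are within $\epsilon$ of the output. Each has probability at most $\binom q{\lfloor q/2\rfloor}2^{-q}\le q^{-1/2}$, by the standard bound on the central binomial coefficient. The conditional probability of success is thus at most

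$$\Big(1+\frac{4m^2}{k^2}\Big)\sqrt{\frac2m}=\sqrt{\frac2m}+\frac{4\sqrt2\,m^{3/2}}{k^2}\le\frac15+\frac{\sqrt2}{16}<\frac13.$$

A correct algorithm must therefore have $\Pr[T>m/2]\ge1/3$, and so $E[T]\ge m/6$. □

**Theorem 2** *For each $\epsilon>0$ and integer $1\le k\le\epsilon^{-1/2}$, there is a family of instances with $\mathrm{ROPT}=O(k)$ such that every correct algorithm has cost $\Omega(k^{4/3}+k\lg(1/\epsilon))$ on some member.*

**Proof:** Let $M=\lfloor1/(3k\sqrt\epsilon)\rfloor$. Since $\epsilon^{-1/2}<3k(M+1)$,

$$k\lg(1/\epsilon)=O\big(k^{4/3}+k\lg(M+1)\big).$$

If $M\le1$, the family of Lemma 4 suffices. Otherwise take its union with $\mathcal F_{k,M}$. Every tooth has area looseness at least $9\epsilon/2$, so Lemma 1 gives $E[F]\ge k/3$. By Lemma 2, the cost on some member of $\mathcal F_{k,M}$ is at least $(k/3)\log_3M$. The larger of the two lower bounds has the required order. □

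The range of $k$ cannot be enlarged by more than a constant factor. For $\epsilon\le1$, Lemma 3 with $\ell=1$ shows that every instance has $\mathrm{ROPT}=O(\epsilon^{-1/2})$. By Theorem 1, $O(\epsilon^{-2/3})$ samples then always suffice. So although [2, Theorem 4] is printed for all $k<\epsilon^{-1}/2$, it can hold only for $k=O(\epsilon^{-1/2})$. For $k>\epsilon^{-1/2}$, the correct lower bound is $\Omega(\epsilon^{-2/3})$, which is Theorem 2 with parameter $\lfloor\epsilon^{-1/2}\rfloor$.

## 7 Deterministic Algorithm and Analysis

The algorithm LIPSCHITZ-INTEGRATE of [2] bisects as in Section 4 until $\sum_{I\in\mathcal I}AL(I)\le2\epsilon$, and then applies the trapezoid rule. On each $I$, the graph of $f$ lies in the rectangle of Proposition 1 (4), and the chord is a diagonal of that rectangle. The error on $I$ is thus at most $AL(I)/2$, so the algorithm is correct.

Conversely, applying Proposition 1 (4) to several intervals at once gives the following fact.

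$(*)$ *If a correct deterministic algorithm samples in the interior of none of $I_1,\dots,I_r$, and these interiors are disjoint, then $\sum_iAL(I_i)\le2\epsilon$.*

**Theorem 3** LIPSCHITZ-INTEGRATE *takes $O(D\lg(\epsilon^{-1}/D))$ samples, where $D=\mathrm{DOPT}(f,\epsilon)$.*

**Proof:** By $(*)$, the $D\ge1$ samples of an optimal competitor cut $[0,1]$ into at most $n=D+1$ blocks of total area looseness at most $S=2\epsilon$. The first term of Proposition 2 may be replaced by $2n+n\lg(1/(n^2\tau))$. This is because fewer than $2n$ dyadic intervals are longer than $1/n$, and at most $\lg(1/(n^2\tau))$ dyadic lengths lie in $[\sqrt{2\tau},1/n]$.

Define $N$ and $\tau$ as in the proof of Theorem 1. The stopping rule now gives $N\tau>2\epsilon$, so $x=N/n$ satisfies

$$x\le2+\lg(\epsilon^{-1}/D)+\lg x+6\sqrt x.$$

Hence $x=O(\lg(\epsilon^{-1}/D))$. The algorithm takes $N+2$ samples. □

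For $f=0$, any partition into at most $D+1$ intervals has total area looseness at least $1/(2(D+1))$. So $(*)$ and the trivial algorithm give $\mathrm{DOPT}(0,\epsilon)=\Theta(1/\epsilon)$ for $\epsilon\le1$. By Lemma 3, this is $\Omega(\mathrm{ROPT}^2)$.

**Theorem 4** *For each integer $0<k<\epsilon^{-1}/2$, every correct deterministic algorithm takes $\Omega(k\lg(\epsilon^{-1}/k))$ samples on some instance with $\mathrm{DOPT}=O(k)$.*

**Proof:** Let $M=\lfloor1/(3\sqrt{\epsilon k})\rfloor$. If $M\le1$, then $k=\Theta(1/\epsilon)$, and $f=0$ suffices. Otherwise each tooth in $\mathcal F_{k,M}$ has area looseness at least $9\epsilon/(2k)$. By $(*)$, the algorithm samples inside more than $k/2$ teeth. By Lemma 2, it takes at least $(k/2)\log_3M$ samples on some member. □

## 8 Conclusion

Both adaptive upper bounds follow from one count of heavy intervals. Intervals that cross a block boundary produce the logarithmic term. Intervals inside a block produce a square-root term, which the randomized stopping rule turns into the exponent $4/3$.

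The question in [2] about higher dimensions is not addressed here. Our count uses the fact that two endpoint values determine the uncertainty on an interval, and a multivariate version would need a substitute for it.

## References

[1] N. S. Bakhvalov. Approximate computation of multiple integrals (in Russian). *Vestnik Moskov. Univ. Ser. Mat. Meh. Astr. Fiz. Him.*, no. 4:3–18, 1959.

[2] Ilya Baran, Erik D. Demaine, and Dmitriy A. Katz. Optimally adaptive integration of univariate Lipschitz functions. *Algorithmica*, 50(2):255–278, 2008.

[3] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3):295–317, 1967.

[4] Albert Cohen and Jean-Marie Mirebeau. Adaptive and anisotropic piecewise polynomial approximation. arXiv:1101.1587, 2011.

[5] Ronald A. DeVore. Nonlinear approximation. *Acta Numerica*, 7:51–150, 1998.

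[6] Pierre Gaillard, Sébastien Gerchinovitz, and Étienne de Montbrun. Adaptive approximation of monotone functions. arXiv:2309.07530, 2023.

[7] Erich Novak. Quadrature formulas for monotone functions. *Proceedings of the American Mathematical Society*, 115(1):59–68, 1992.
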